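# How good can a proxy for tree size be? Width, entropy and learning to cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut selection policies are usually trained on the gap closed, because the size of the branch-and-cut tree is too expensive to evaluate. Khalife and Lodi asked how good this proxy is, and the known worst-case answers are negative. We show that a different score, also sampled by solving one linear program, tracks tree size from both sides. Maximize a random logistic objective over the points of the relaxation that beat the integer optimum, and let $\Gamma$ be the expected value. For every 0/1 program with $n$ variables and $m$ constraints, cuts included, every branching rule builds at most $(2n+1)e^{\Gamma}$ nodes. Branching in a random order builds at least $e^{\Gamma}n^{-O(m)}$ nodes on average. Hence a policy whose worst-rule tree size is within $n^{O(m)}$ of the best in its class can be learned without building a tree for any candidate cut. For smoothed constraint matrices with few rows, $\Gamma$ gives the exponential rate of the tree for *every* branching rule. Unless P = NP, the factor $n^{O(m)}$ is optimal, and without an assumption on the matrix no efficient score can track the smallest tree.

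## 1 Introduction

Machine learning is now widely used to choose cutting planes, through reinforcement learning [TAF20] or by imitating a lookahead expert [PZK+22]. Its statistical cost has been bounded from above [BPSV21, CKFB24] and from below [KL25]. These bounds say how many instances are needed to optimize a given score. They leave open which score should be optimized.

Khalife and Lodi [KL25] compare the two standard candidates. Tree size reflects running time, but evaluating it takes a complete solve for each candidate cut. Gap closed takes one linear program (LP) per cut. They ask how well the second stands in for the first, and they give encouraging experiments. Two observations about this question lead to our results.

1. Known guarantees are negative or one-sided. Tightening a relaxation can enlarge the tree of a fixed branching rule [SDM24], and the cuts that improve the LP bound most can be exponentially worse than others [CB26]. In the other direction, [DDM21, BDHT23] bound tree size from above through the integrality gap and the reduced costs. We know of no efficient score that has been proved to approximate tree size on arbitrary instances.

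   *We give such a score.* It bounds the tree of every branching rule. Up to a factor $n^{O(m)}$, it equals both the largest tree and the expected tree under a random variable order (Theorem 3.1). It can be learned from one LP per candidate cut (Theorem 3.3).

2. Tree size also depends on the branching rule, so one must ask which rules a score can predict.

   *We show that our score predicts all of them* when the constraint matrix satisfies a spanning condition, as smoothed matrices with few rows do (Theorem 3.7 and Corollary 3.8). For arbitrary matrices, no polynomial-time score can do this unless P = NP (Theorem 3.9).

**Table 1.** Bounds on tree size $T$. The upper bound $\ln T\le\Gamma+\ln(2n+1)$ holds in every row. Here $\phi$ bounds the densities of the matrix entries, $\eta\in(0,1)$ is arbitrary, and $\varepsilon>0$ is an absolute constant.

| Matrix | Branching | Lower bound on $\ln T$ | Cut selection is NP-hard within |
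|---|---|---|---|
| arbitrary | worst rule or random order | $\Gamma-O(m\log n)$ | $n^{\varepsilon m}$ |
| smoothed | every rule | $(1-\eta)\Gamma-O(m\sqrt{\phi n}\log n/\eta)$ | |
| arbitrary | best rule or any fractional rule | | $2^{n/4}$, even for $m=3$ |

Our approach comes from approximate counting. Barvinok and Samorodnitsky [BS07] introduced logistic weights to bound the size of a subset of $\{0,1\}^n$, and our upper bound adapts their induction to trees. Maximum entropy estimates for integer points appear in [BH10], and the entropy of an LP solution serves as a branching heuristic in [GS11].

The main new ingredient is a lower bound on the number of low-dimensional faces of the cube met by an arbitrary affine subspace (Lemma A.1). For subspaces through the center, a sharp bound follows from [BL82]. Random objectives were used to bound vertex counts from below in [Bar13].

Section 2 defines trees and scores. Section 3 states the results, and Section 4 lists open problems. Proofs are in Appendix A.

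## 2 Preliminaries

### 2.1 Branch and cut and cutting planes

An instance is a program

$$\max\{c\cdot x:\ Ax\le b,\ x\in\{0,1\}^n\}$$

with $m$ rows, some of which may be equations. The bounds $0\le x\le 1$ are not counted as rows. We write $a_j$ for the columns of $A$, $P$ for the LP relaxation, and $z^*$ for the optimal value ($-\infty$ if infeasible).

A *formulation* $Q$ is $P$ together with finitely many valid cuts. Its *improving region* is

$$K=K(Q)=\{x\in Q:\ c\cdot x>z^*\}.$$

This set is convex and contains no 0/1 point. A face of $[0,1]^n$ is *live* if it meets $K$.

A *tree* for $Q$ has the cube as its root. Each live node is split by fixing one of its free variables to 0 and to 1, and every other node is a leaf. This is branch-and-bound started with the optimal value as incumbent, so node selection plays no role. Size is the number of nodes. We use three measures:

- $T_{\min}(Q)$ is the size of the smallest tree.
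- $T_{\max}(Q)$ is the size of the largest tree, which is what $Q$ guarantees whatever the branching rule.
- $T_{\rm rand}(Q)$ is the expected size when variables are branched on in one uniformly random order.

A rule is *fractional* if it always branches on a variable that is fractional at an optimal vertex of the node's LP. The three measures above do not impose this restriction.

At a basis of $P$, let $\xi_j\ge0$ denote the nonbasic quantities: variables $x_j$, complements $1-x_j$, and slacks. A tableau row has the form $x_0+\sum_j\bar a_j\xi_j=\bar b$, where $x_0$ is a basic variable or slack. Let $f_j$ and $f_0\neq0$ be the fractional parts of $\bar a_j$ and $\bar b$. For integer data, the *tableau cut* is the Chvátal–Gomory cut $\sum_jf_j\xi_j\ge f_0$.

For real data, the row of a basic 0/1 variable gives a *Gomory mixed-integer (GMI) cut* $\sum_j\gamma_j\xi_j\ge1$. All its coefficients are nonnegative, and for a nonbasic 0/1 variable

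$$\gamma_j=\min\Big\{\frac{f_j}{f_0},\frac{1-f_j}{1-f_0}\Big\}\ge\operatorname{dist}(\bar a_j,\mathbb Z).\tag{1}$$

**Example 2.1.** The following variant of Jeroslow's instance [Jer74] shows how gap closed can mislead. For a large number $G$, consider

$$\max\Big\{w+2Gw':\ 2\sum_{j=1}^{2p+1}y_j=(2p+1)w,\ \ 2w'\le1\Big\}$$

in binary variables. The only integer solution is 0. The optimal tableau gives two cuts, $w\le0$ and $w'\le0$.

The first closes a fraction $1/(G+1)$ of the gap. It forces $y=0$, so no node has two live children, and every tree has at most $2n+1$ nodes.

The second closes a fraction $G/(G+1)$, yet every tree then has at least $\binom{2p+1}{p}$ leaves. Indeed, suppose two 0/1 points with $w=1$, $w'=0$ and $\sum_jy_j=p$ share a leaf. That leaf has a free coordinate $y_j$ at which the first point is 0. Raising it to $1/2$ gives a point of $K$ in the leaf, a contradiction.

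### 2.2 Scores and learning theory

Throughout, $g\in\mathbb R^n$ has independent logistic coordinates: $\Pr[g_j\ge\theta]=1/(1+e^\theta)$. Let $h(u)=-u\ln u-(1-u)\ln(1-u)$, and put $h(x)=\sum_jh(x_j)$ for vectors.

**Definition 2.2 (Width and entropy scores).** For a nonempty set $S\subseteq[0,1]^n$, let

$$\Gamma(S)=\mathbb E\sup_{x\in S}g\cdot x,\qquad H(S)=\sup_{x\in S}h(x).$$

Set $\Gamma(Q)=\Gamma(K(Q))$ and $H(Q)=H(K(Q))$. Both scores are 0 if $K(Q)$ is empty.

If $K$ is nonempty, its closure is $\{x\in Q:c\cdot x\ge z^*\}$. The single LP value

$$Y(Q,g)=\max\{g\cdot x:\ x\in Q,\ c\cdot x\ge z^*\}$$

is therefore an unbiased estimate of $\Gamma(Q)$. We put $Y=0$ if $K$ is empty. Note that $|Y|\le\|g\|_1$ and $\mathbb E\|g\|_1^2\le\pi^2n^2/3$.

For rational data, $H(Q)$ can be approximated in polynomial time by concave maximization [GLS88]. Like the fraction of gap closed, both scores use $z^*$, which is needed once per training instance.

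A *policy* maps an instance to a formulation. For a class $\mathcal F$ of policies, $\Pi_{\mathcal F}(t)$ denotes the largest number of distinct tuples $(f(I_1),\dots,f(I_t))$, $f\in\mathcal F$, over all choices of $t$ instances. We make the usual measurability assumptions.

We also use the Sauer–Shelah lemma [SB14]: a subset of $\{0,1\}^n$ with more than $(n+1)^{d-1}$ elements *shatters* some $d$ coordinates, meaning that it realizes all $2^d$ patterns on them.

## 3 Statement of results

For $1\le r\le n$, put

$$\Lambda(r)=2r\ln\frac{10n}{r}+\ln(2n+1).$$

This function increases with $r$.

### 3.1 Over all instances

**Theorem 3.1.** Let $Q$ be a formulation, and let $r\ge1$ be the rank of the matrix formed by $c$ and the rows of $Q$. Then $\Gamma(Q)\le H(Q)$, and

$$H(Q)-2r\ln\frac{10n}{r}\ \le\ \ln T_{\rm rand}(Q)\ \le\ \ln T_{\max}(Q)\ \le\ \Gamma(Q)+\ln(2n+1).$$

Three features of this statement are worth noting.

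- It involves no assumption on the size or distribution of the coefficients. The cuts may depend on the instance in any way.
- The upper bound does not depend on the number of rows.
- If $r=o(n)$, then $\Gamma$, $H$, $\ln T_{\rm rand}$ and $\ln T_{\max}$ agree up to $o(n)$.

In Example 2.1, the good cut has $\Gamma=\frac12\ln2$ and the bad cut has $\Gamma=n\ln2-O(\log n)$. In general, we obtain the following guarantee.

**Corollary 3.2.** Consider finitely many formulations of one instance, each with at most $k$ cuts, and let $r=\min\{n,m+k+1\}$. If $\widehat Q$ minimizes $\Gamma$, or minimizes $H$, then every candidate $Q$ satisfies

$$T_{\max}(\widehat Q)\le e^{\Lambda(r)}\,T_{\rm rand}(Q)\le e^{\Lambda(r)}\,T_{\max}(Q).$$

For learning, one random objective per training instance is enough. We measure performance by $\mathbb E\ln T$, the logarithm of the geometric mean tree size.

**Theorem 3.3.** Let $\mathcal D$ be any distribution on instances with $n$ variables and $m$ rows. Let $\mathcal F$ be a class of policies adding at most $k$ cuts, and let $r=\min\{n,m+k+1\}$. Draw $I_1,\dots,I_t\sim\mathcal D$ and logistic vectors $g^1,\dots,g^t$ independently. Let $\hat f\in\mathcal F$ minimize $\sum_iY(f(I_i),g^i)$. Then, in expectation over the sample and a fresh instance $I$,

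$$\mathbb E\ln T_{\max}(\hat f(I))\ \le\ \inf_{f\in\mathcal F}\mathbb E\ln T_{\rm rand}(f(I))+\Lambda(r)+6n\sqrt{\frac{\ln\Pi_{\mathcal F}(t)}{t}}.$$

In particular, suppose that a ReLU network with $W$ weights and $L$ layers ranks $M$ candidate cuts and the top one is added. Then $t=\widetilde O(n^2WL/\epsilon^2)$ instances make the last term at most $\epsilon$.

The entropy score also controls the variance of Knuth's estimator of tree size [Knu75]. Using self-reducible upper bounds to guide sampling is a known idea; see [HMJ13].

**Theorem 3.4.** Suppose the data are rational and $z^*$ is given. Fix a polynomial-time branching rule that depends only on the current node, and let $T$ be the size of its tree. One can sample in polynomial time a random variable $Z$ with

$$\mathbb EZ=T,\qquad 0\le Z\le(2n+1)e^{H(Q)+2}.$$

Moreover, with $r$ as in Theorem 3.1, $O(e^{\Lambda(r)}/\epsilon^2)$ such samples determine $T_{\rm rand}(Q)$ within a factor $1\pm\epsilon$, with probability at least $3/4$.

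For a fixed number of rows, this is a fully polynomial randomized approximation scheme, although the trees may be exponentially large.

The two-sided estimate extends to general integer variables. There, nodes are boxes, and they are split by $x_j\le a$ or $x_j\ge a+1$ into two nonempty boxes.

**Proposition 3.5.** Consider a program in nonnegative integer variables whose formulation lies in $[0,U]^n$, where $U=2^\beta-1$. Let $r$ be as in Theorem 3.1. Let $H$ be the entropy score after substituting $x_j=\sum_{i<\beta}2^iy_{ji}$ with $0\le y_{ji}\le1$. Then

$$|\ln T_{\max}-H|=O(r\log(2nU)).$$

### 3.2 Over all branching rules

A good rule may beat $e^\Gamma$ by finding a few variables whose effect on the constraints cannot be compensated by the others. The next condition excludes this.

**Definition 3.6.** Let $2(m+1)\le q\le n$. An $m\times n$ matrix is *$q$-spanning* if, for every set $J$ of $q$ column indices and every column $a_i$,

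$$2(m+1)\,a_i\in Z_J:=\sum_{j\in J}[-1,1]\,a_j .$$

**Theorem 3.7.** Suppose the constraint matrix of $Q$, cuts included, is $q$-spanning. Then, for every objective and every integer $s\ge1$,

$$\ln T_{\min}(Q)\ge\Big(1-\frac1s\Big)H(Q)-(s+1)q\ln(10n).$$

**Corollary 3.8.** Let the entries of $A$ be independent, with values in $[-1,1]$ and densities at most $\phi$. Put $q=\lceil20m\sqrt{\phi n}\rceil$. With probability at least $1-2^{-3m\sqrt n}$, the following holds simultaneously for all $b$ and $c$.

Let $Q$ be $P$ together with any set of GMI cuts from any bases of $P$. Then the size $T$ of every tree for $Q$ satisfies, for all integers $s\ge3$,

$$\Big(1-\frac1s\Big)\Gamma(Q)-(s+1)q\ln(10n)\ \le\ \ln T\ \le\ \Gamma(Q)+\ln(2n+1).$$

The lower bound remains true with $H(P)$ in place of $\Gamma(Q)$.

Thus $\ln T=(1\pm o(1))\Gamma$ for every rule once $\Gamma\gg m\sqrt{\phi n}\log n$, even if $b$ and $c$ are chosen after seeing $A$. In that regime, neither branching nor first-round GMI cuts can change the exponent.

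For instance, take $A$ uniform on $[0,1]^{m\times n}$ with $m=o(\sqrt n/\log n)$, and impose $Ax=\frac12A\mathbf 1$. This system almost surely has no 0/1 solution, and $H(P)=n\ln2$. With high probability, every tree therefore has $2^{n-o(n)}$ nodes. Exponential lower bounds for random instances of this kind go back to [Chv80].

### 3.3 Limits for all efficient scores

A *selector* receives an instance with integer data, the value $z^*$ and an optimal tableau. It returns one of the tableau cuts. Its *ratio* is the resulting tree size divided by the smallest size obtainable with one cut from that tableau.

**Theorem 3.9.** There is a constant $\varepsilon>0$ such that, unless P = NP, the following hold.

(a) For $T_{\max}$ and for $T_{\rm rand}$, no polynomial-time selector has ratio at most $n^{\varepsilon m}$ on all instances.

(b) For $T_{\min}$, and for the tree of any fractional rule, no polynomial-time selector has ratio at most $2^{n/4}$ on all instances with three rows.

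Part (a) shows that the exponent in Corollary 3.2 has the optimal order. Part (b) shows that its restriction to $T_{\max}$ and $T_{\rm rand}$ cannot be dropped by designing a better score. Related hardness results concern computing smallest trees [GP24] and empirical risk minimization for cut parameters [Sha26].

## 4 Discussion and open problems

One LP per candidate cut provides a training signal that tracks tree size, provided its objective is random and the original objective becomes a constraint. We have not tested this signal computationally.

Our lower bounds are informative when there are substantially fewer rows than variables. For the set cover and facility location models used in [KL25], only the upper bound has content. It would be useful to identify families with many sparse rows on which $\Gamma$ remains accurate.

The reduction in Theorem 3.9(b) uses large coefficients. We do not know whether $T_{\min}$ can be approximated within a polynomial factor when the number of rows is fixed and the coefficients are polynomially bounded.

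## References

[Bar13] A. Barvinok. A bound for the number of vertices of a polytope with applications. *Combinatorica*, 2013.

[BDHT23] S. Borst, D. Dadush, S. Huiberts, S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. *Mathematical Programming*, 2023.

[BH10] A. Barvinok, J. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics*, 2010.

[BHLM19] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[BK99] P. Berman, M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.

[BL82] I. Bárány, L. Lovász. Borsuk's theorem and the number of facets of centrally symmetric polytopes. *Acta Math. Acad. Sci. Hungar.*, 1982.

[BPSV21] M.-F. Balcan, S. Prasad, T. Sandholm, E. Vitercik. Sample complexity of tree search configuration: cutting planes and beyond. *NeurIPS*, 2021.

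[BS07] A. Barvinok, A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics*, 2007.

[CB26] H. Cheng, A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249.

[Chv80] V. Chvátal. Hard knapsack problems. *Operations Research*, 1980.

[CKFB24] H. Cheng, S. Khalife, B. Fiedorowicz, A. Basu. Data-driven algorithm design using neural networks with applications to branch-and-cut. arXiv:2402.02328.

[DDM21] S. Dey, Y. Dubey, M. Molinaro. Branch-and-bound solves random binary IPs in polytime. *SODA*, 2021.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GP24] M. Gläser, M. Pfetsch. On computing small variable disjunction branch-and-bound trees. *Mathematical Programming*, 2024.

[GS11] A. Gilpin, T. Sandholm. Information-theoretic approaches to branching in search. *Discrete Optimization*, 2011.

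[HMJ13] T. Hazan, S. Maji, T. Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. *NeurIPS*, 2013.

[Jer74] R. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 1974.

[KL25] S. Khalife, A. Lodi. How hard is learning to cut? Trade-offs and sample complexity. arXiv:2506.00252.

[Knu75] D. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 1975.

[PZK+22] M. Paulus, G. Zarpellon, A. Krause, L. Charlin, C. Maddison. Learning to cut by looking ahead: cutting plane selection via imitation learning. *ICML*, 2022.

[SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[SDM24] P. Shah, S. Dey, M. Molinaro. Non-monotonicity of branching rules with respect to linear relaxations. Preprint, 2024.

[Sha26] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

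[TAF20] Y. Tang, S. Agrawal, Y. Faenza. Reinforcement learning for integer programming: learning to cut. *ICML*, 2020.

## A Proofs of main results

Put $\psi(\theta,u)=\theta u+\ln(1+e^{-\theta})$. Direct computation gives

$$\mathbb E(g_j-\theta)^+=\ln(1+e^{-\theta}),\qquad \inf_\theta\psi(\theta,u)=h(u)\quad(0\le u\le1),\tag{2}$$

$$\Pr[g_j\ge\theta]=e^{-\psi(\theta,1)},\qquad \Pr[g_j\le\theta]=e^{-\psi(\theta,0)}.\tag{3}$$

**Proof of Theorem 3.1.** If $K$ is empty, the only tree has one node and the claims hold. Assume $K\ne\emptyset$.

*Width is at most entropy.* Let $X=X(g)$ maximize $g\cdot x$ over the closure of $K$, and put $\bar x=\mathbb EX$. By convexity, $\bar x$ lies in that closure. For every $\theta$,

$$g_jX_j\le(g_j-\theta)^++\theta X_j.$$

Taking expectations and using (2) gives $\mathbb E[g_jX_j]\le h(\bar x_j)$. Hence $\Gamma(K)\le h(\bar x)\le H(K)$.

*Upper bound.* We follow the induction of [BS07]. The functional $\Gamma$ is monotone, and it is nonnegative because $\mathbb Eg=0$.

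Suppose a set $S$ has nonempty slices $S_i=S\cap\{x_j=i\}$ for $i=0,1$. Let $w_i=\sup_{x\in S_i}\sum_{l\ne j}g_lx_l$. These variables are independent of $g_j$, and $\mathbb Ew_i=\Gamma(S_i)$. By (2) and Jensen's inequality,

$$\Gamma(S)\ge\mathbb E\max\{w_0,w_1+g_j\}=\mathbb E\ln(e^{w_0}+e^{w_1})\ge\ln\big(e^{\Gamma(S_0)}+e^{\Gamma(S_1)}\big).$$

Call a live node *terminal* if it has no live child. By induction from the bottom, the subtree of a live node $N$ contains at most $e^{\Gamma(K\cap N)}$ terminal nodes.

Every live node lies on a path from the root to a terminal node. Such a path has at most $n$ nodes, since every live face has a free variable. There are thus at most $ne^{\Gamma(K)}$ live nodes. The size of the tree is one plus twice their number, which is at most $(2n+1)e^{\Gamma(K)}$.

*Lower bound.* Fix $x^\circ\in K$. Let the rows of $R$ be a basis of the span of $c$ and the rows of $Q$. Then

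$$S=\{x\in[0,1]^n:Rx=Rx^\circ\}\subseteq K.$$

Let $B$ consist of the last $r$ variables in the random order, and let $V_B$ be as in Lemma A.1 below. Each $v\in V_B$ defines a live face. Its ancestors in the given order are also live, so it is a node of the tree. Therefore

$$T_{\rm rand}\ge2\,\mathbb E|V_B|\ge e^{h(x^\circ)}\Big(\frac r{10n}\Big)^{2r}.$$

Take the supremum over $x^\circ$. ∎

**Lemma A.1 (Face counting lemma).** Let $R\in\mathbb R^{r\times n}$ have rank $r\ge1$, let $x^\circ\in[0,1]^n$, and put $S=\{x\in[0,1]^n:Rx=Rx^\circ\}$. For $B\subseteq[n]$ of size $r$, let $V_B$ be the set of 0/1 assignments to the coordinates outside $B$ that extend to a point of $S$. Then

$$\binom nr^{-1}\sum_B|V_B|\ \ge\ \frac12\,e^{h(x^\circ)}\Big(\frac r{10n}\Big)^{2r}.$$

*Proof.* We maximize $g\cdot x$ over $S$ and show that no single basis is likely to be optimal.

Call $(B,v)$ a *feasible basis* if the column submatrix $R_B$ is invertible and $v\in V_B$. It determines a unique point $x\in S$. Let $\theta$ be the unique vector in the row space of $R$ with $\theta_B=g_B$. Let $E_{B,v}$ be the event that, for every $j\notin B$,

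$$g_j\ge\theta_j\ \text{ if }v_j=1,\qquad g_j\le\theta_j\ \text{ if }v_j=0.$$

These are the optimality conditions on the reduced costs. The LP is feasible and bounded, so it has a basis that is both primal and dual feasible. Hence some $E_{B,v}$ occurs for every $g$.

Fix a feasible basis and condition on $g_B$, which fixes $\theta$. By (3),

$$\Pr[E_{B,v}\mid g_B]=\exp\Big(-\sum_{j\notin B}\psi(\theta_j,x_j)\Big).$$

Since $\theta$ lies in the row space of $R$, we have $\theta\cdot x=\theta\cdot x^\circ$. By (2),

$$\sum_{j=1}^n\psi(\theta_j,x_j)=\sum_{j=1}^n\psi(\theta_j,x^\circ_j)\ge h(x^\circ).$$

It follows that

$$\Pr[E_{B,v}\mid g_B]\le e^{-h(x^\circ)}\prod_{j\in B}e^{\psi(g_j,x_j)}.$$

The logistic density $p(u)=e^{-u}/(1+e^{-u})^2$ satisfies

$$p(u)\,e^{\psi(u,x_j)}=\frac{e^{-u(1-x_j)}}{1+e^{-u}}\le1 .$$

Integrating over the $\ell_1$ ball of radius $\rho$ in $\mathbb R^r$ gives

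$$\Pr\big[E_{B,v}\text{ and }\|g_B\|_1\le\rho\big]\le e^{-h(x^\circ)}\frac{(2\rho)^r}{r!}\le e^{-h(x^\circ)}\Big(\frac{2e\rho}{r}\Big)^r.\tag{4}$$

Put $\nu=n/r\ge1$ and $\rho=2r\ln(8e\nu)$. Since $p(u)\le e^{-|u|}$, we have $\mathbb Ee^{|g_j|/2}\le4$. Markov's inequality and $\binom nr\le(e\nu)^r$ yield

$$\Pr\big[\|g_B\|_1>\rho\text{ for some }B\big]\le(e\nu)^r4^re^{-\rho/2}=2^{-r}\le\tfrac12 .$$

Summing (4) over all feasible bases, we obtain

$$\tfrac12\le e^{-h(x^\circ)}\big(4e\ln(8e\nu)\big)^r\sum_B|V_B| .$$

Finally, divide by $\binom nr\le(e\nu)^r$ and use $4e^2\nu\ln(8e\nu)\le4e^2\ln(8e)\,\nu^2\le100\nu^2$. ∎

**Proof of Corollary 3.2.** For either choice of score, $\Gamma(\widehat Q)\le H(Q)$. Apply the upper bound of Theorem 3.1 to $\widehat Q$ and its lower bound to $Q$. ∎

**Proof of Theorem 3.3.** The risk of $f$ for the loss $Y$ is $\mathbb E\,\Gamma(f(I))$. Given the sample, the vector $(Y(f(I_i),g^i))_{i\le t}$ takes at most $\Pi_{\mathcal F}(t)$ values. Each has Euclidean norm at most $(\sum_i\|g^i\|_1^2)^{1/2}$. Symmetrization and Massart's finite class lemma [SB14, Chapter 26] give

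$$\mathbb E\,\Gamma(\hat f(I))-\inf_f\mathbb E\,\Gamma(f(I))\le\frac2t\sqrt{2\ln\Pi_{\mathcal F}(t)\cdot\frac{t\pi^2n^2}3}\le6n\sqrt{\frac{\ln\Pi_{\mathcal F}(t)}t}.$$

Apply the upper bound of Theorem 3.1 to $\hat f(I)$ and its lower bound to $f(I)$.

For a ReLU selector, the choices on $t$ instances are determined by at most $tM^2$ pairwise comparisons. A comparison is computed by a network with $O(W)$ weights and $O(L)$ layers. Such networks have VC dimension $d=O(WL\log W)$ [BHLM19]. The Sauer–Shelah lemma gives $\Pi_{\mathcal F}(t)\le(tM^2+1)^d$, and the sample bound follows. ∎

**Proof of Theorem 3.4.** If $K$ is empty, return 1. Otherwise, write $H_N=H(K\cap N)$ for each live node $N$.

Suppose $N$ has two live children $N_0,N_1$, and take $x^i\in K\cap N_i$. Concavity in the coordinates other than the branching coordinate gives

$$h\big((1-u)x^0+ux^1\big)\ge h(u)+(1-u)h(x^0)+u\,h(x^1).$$

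Maximizing over $u,x^0,x^1$ yields $e^{H_N}\ge e^{H_{N_0}}+e^{H_{N_1}}$.

Walk from the root to a terminal node as follows. At each step, choose a live child $N'$ with probability proportional to a computed approximation of $e^{H_{N'}}$, accurate within a factor $e^{\pm1/n}$. The step from $N$ to $N'$ has probability at least $e^{-2/n}e^{H_{N'}-H_N}$. Hence every live node $N$ is visited with probability $\pi_N\ge e^{-2-H(Q)}$. Return

$$Z=1+2\sum_{N\text{ visited}}1/\pi_N .$$

Then $\mathbb EZ=T$ and $Z\le(2n+1)e^{H(Q)+2}$.

For $T_{\rm rand}$, draw a new variable order before each walk. By Theorem 3.1,

$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac{\max Z}{\mathbb EZ}\le e^{\Lambda(r)+2}.$$

Chebyshev's inequality completes the proof. ∎

**Proof of Proposition 3.5.** Assume $K\neq\emptyset$. Choose a terminal node uniformly at random, and a point of $K$ in it. Round each coordinate without bias to an adjacent integer.

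The rounded point stays in the node's box, so its bit vector $y$ determines the node. The logarithm of the number of terminal nodes is thus at most the Shannon entropy of $y$, which is at most $h(\mathbb Ey)$. By convexity, $\mathbb Ey$ represents a point of $K$, so $h(\mathbb Ey)\le H$. Trees have depth at most $nU$, and therefore $T_{\max}\le(2nU+1)e^H$.

Conversely, apply Lemma A.1 to the $n\beta$ bits, as in Theorem 3.1, and choose $B$ with $|V_B|$ largest. The bits of $B$ belong to at most $r$ variables. The remaining variables have at least $|V_B|/(U+1)^r$ distinct integer assignments that extend to $K$. A tree that fixes these variables first has at least that many nodes. Hence

$$\ln T_{\max}\ge H-2r\ln(10n\beta)-r\ln(U+1)-\ln2 .\qquad∎$$

**Proof of Theorem 3.7.** The claim is trivial if $K$ is empty. Otherwise, the leaves of any tree partition $\{0,1\}^n$ and avoid $K$. Apply the next lemma with $Q$ in the role of $P$. ∎

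**Lemma A.2.** Let $A$ be $q$-spanning, let $K=K(P)$ be nonempty, and let $s\ge1$ be an integer. Call a face *wide* if it contains a point of $K$ with at least $(s-1)q$ coordinates equal to $1/2$. Every partition of $\{0,1\}^n$ into faces that are not wide has at least

$$e^{(1-1/s)H(P)}(10n)^{-(s+1)q}$$

parts.

*Proof.* We construct many nearly feasible 0/1 points and show that each part contains few of them.

Fix $x^\circ\in K$, and let $\hat x$ maximize $c\cdot x$ over $S^\circ=\{x\in[0,1]^n:Ax=Ax^\circ\}$. LP duality provides reduced costs $d=c-A^{\mathsf T}\lambda$ such that $\hat x_j=1$ when $d_j>0$ and $\hat x_j=0$ when $d_j<0$. On the cube, define the affine function

$$\ell(x)=d\cdot(\hat x-x)=\sum_j|d_j|\,|x_j-\hat x_j| ,$$

and put $\Delta=\ell(x^\circ)$. On $S^\circ$ we have $\ell(x)=c\cdot\hat x-c\cdot x$. Therefore

$$x\in S^\circ\text{ and }\ell(x)\le\Delta\quad\Longrightarrow\quad x\in K.\tag{5}$$

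*Many points.* Let $x'=(1-1/s)x^\circ+\hat x/s$. Then $\ell(x')=(1-1/s)\Delta$ and $h(x')\ge(1-1/s)h(x^\circ)$.

Apply Lemma A.1 at $x'$, with $R$ a basis of the span of $c$ and the rows of $A$. Its rank satisfies $r\le m+1\le q/2$. We obtain a set $B$ with

$$|V_B|\ge\tfrac12e^{h(x')}(10n)^{-q}.$$

Extend each $v\in V_B$ to a point $x$ of the cube with $Rx=Rx'$. For $j\in B$, replace $x_j$ by $\hat x_j$ if $d_j\neq0$, and by 0 otherwise. This does not increase $\ell$. We get a set $\mathcal X$ of $|V_B|$ distinct 0/1 points. Each $X\in\mathcal X$ satisfies

$$\ell(X)\le\Big(1-\frac1s\Big)\Delta,\qquad AX-Ax^\circ\in\sum_{j\in B}[-1,1]a_j\subseteq\tfrac12Z_J\tag{6}$$

for every set $J$ of $q$ indices. The inclusion follows from Definition 3.6 and $|B|\le m+1$.

*Few points in each part.* Suppose a face $F$ contains more than $(n+1)^{sq-1}$ points of $\mathcal X$. These points shatter a set $J'$ of $sq$ coordinates, all of which must be free in $F$.

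One of the points differs from $\hat x$ at every $j\in J'$ with $d_j\ne0$. Hence $\sum_{j\in J'}|d_j|\le\Delta$. Let $J$ consist of the $q$ indices of $J'$ with the smallest $|d_j|$. Then $\sum_{j\in J}|d_j|\le\Delta/s$.

Choose one point of $\mathcal X\cap F$ for each pattern on $J'$, and let $\bar x$ be their average. It lies in $F$, equals $1/2$ on $J'$, and satisfies (6). So there is a vector $\delta$ supported on $J$ with $\|\delta\|_\infty\le1/2$ and $A(\bar x-\delta)=Ax^\circ$. The point $\bar x-\delta$ lies in $F\cap S^\circ$, and

$$\ell(\bar x-\delta)\le\Big(1-\frac1s\Big)\Delta+\frac{\Delta}{2s}\le\Delta .$$

By (5), it belongs to $K$. It equals $1/2$ on $J'\setminus J$, so $F$ is wide.

The partition therefore has at least $|\mathcal X|/(n+1)^{sq-1}\ge e^{h(x')}(10n)^{-(s+1)q}$ parts. Take the supremum over $x^\circ$. ∎

**Proof of Corollary 3.8.** The upper bound is Theorem 3.1. Since $\Gamma(Q)\le H(Q)\le H(P)$, it suffices to prove the lower bound with $H(P)$. That bound is trivial if $K(P)$ is empty or $q>n$, so assume $q\le n$. Necessarily $\phi\ge1/2$, and hence $q\ge14m\sqrt n$.

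We define two families of tests. Each test declares some columns *bad*.

*Spanning tests.* Put $\tau=8m^2/q$. The set $\{\theta\in\mathbb R^m:\|\theta\|_\infty=1\}$ contains a $(\tau/m)$-net, in the maximum norm, of size at most $2m\lceil m/\tau\rceil^{m-1}\le2mn^{m-1}$. For a net point $\theta'$, column $j$ is bad if $|\theta'\cdot a_j|\le2\tau$. Since $\theta'$ has a coordinate equal to $\pm1$, this has probability at most $4\phi\tau=32\phi m^2/q$.

*Tableau tests.* Fix a basis of $[A\ \ I]$ and a basic variable $x_i$. There are at most $m(n+1)^m$ choices. Condition on the basic columns, and let $u$ be the corresponding row of the basis inverse. Since $u\cdot a_i=1$, we have $\omega:=\|u\|_\infty\ge1/m$.

A nonbasic column $j$ is bad if $\operatorname{dist}(u\cdot a_j,\mathbb Z)\le4/q$. Condition further on all entries of $a_j$ except one whose coefficient in $u$ has magnitude $\omega$. Then $u\cdot a_j$ has density at most $\phi/\omega$ on an interval of length $2\omega$. So the column is bad with probability at most

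$$\frac\phi\omega\,(2\omega+2)\,\frac8q\le\frac{32\phi m}q .$$

Within each test, columns are bad independently. The probability that at least $q/2$ are bad is at most

$$\Big(\frac{64e\phi m^2n}{q^2}\Big)^{\lceil q/2\rceil}\le2^{-q/2}\le2^{-7m\sqrt n}.$$

There are at most $3m(n+1)^m\le2^{4m\sqrt n}$ tests. With the stated probability, each has fewer than $q/2$ bad columns. This event depends only on $A$. Assume it occurs.

For every $\theta$ with $\|\theta\|_\infty=1$ and every set $J$ of $q$ indices, more than $q/2$ indices of $J$ satisfy $|\theta\cdot a_j|>\tau$. Thus

$$\sum_{j\in J}|\theta\cdot a_j|\ge4m^2\ge2(m+1)\max_i|\theta\cdot a_i| .$$

The left side is the support function of $Z_J$, so $A$ is $q$-spanning.

Now take a point of $P$ with at least $2q$ coordinates equal to $1/2$, and any GMI cut. At least $2q-m-q/2\ge q$ of these coordinates are nonbasic and not bad. By (1), the left side of the cut at this point is at least $q\cdot\frac4q\cdot\frac12=2$. The point therefore satisfies the cut.

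For $s\ge3$, it follows that every wide face is live for $Q$. No leaf of a tree for $Q$ is wide, and Lemma A.2 applies. ∎

**Proof of Theorem 3.9(a).** We use the following consequence of [BK99]. There is $\delta>0$ such that, given a graph $G$ of maximum degree 3 on $N$ vertices and an integer $a\le N$, it is NP-hard to distinguish $\alpha(G)\ge a+\delta N$ from $\alpha(G)\le a-\delta N$. Here $\alpha$ is the independence number.

The *block* of $G$ has binary variables $w$ and $y_{vi}$, for vertices $v$ and $i\in[N]$. Writing $y_v=\sum_iy_{vi}$, its constraints are

$$2w\le1,\qquad y_v\le2w\ \text{ for each vertex }v,\qquad y_u+y_v\le2w\ \text{ for each edge }uv .$$

Its objective is $4Nw-\sum_vy_v$. Build a second block, with variables $w',y'$ and the same parameter $N$, from the edgeless graph on $a$ vertices. The instance consists of both blocks, with their objectives added. For large $N$, we have $n\le N^3$ and $m\le5N$.

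The only integer solution is 0. The LP optimum is $w=w'=1/2$, $y=y'=0$, and it is unique and nondegenerate. The only tableau cuts are $w\le0$ and $w'\le0$. Each forces its entire block to zero.

Add the cut $w'\le0$. Consider the feasible points with $w=1/2$ and $y$ binary. They all lie in $K$, and their number $Z_G$ satisfies

$$N^{\alpha(G)}\le Z_G=\sum_{S\text{ independent}}N^{|S|}\le2^NN^{\alpha(G)}.$$

Every live face leaves $w$ free and contains one of these points, obtained by setting its free $y$-variables to zero. Terminal nodes are disjoint, so $T_{\max}\le(2n+1)Z_G$. A random order puts $w$ last with probability $1/n$, so $T_{\rm rand}\ge Z_G/n$.

For both measures, the cut $w'\le0$ thus gives $\ln T=\alpha(G)\ln N\pm O(N)$. Likewise, the cut $w\le0$ gives $\ln T=a\ln N\pm O(N)$. With $\varepsilon=\delta/20$, we have $\ln(n^{\varepsilon m})\le\frac34\delta N\ln N$. For large $N$, a selector with this ratio must choose the better cut, and so distinguishes the two cases. ∎

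**Proof of Theorem 3.9(b).** We reduce from Subset Sum, with positive integer weights $\omega_1,\dots,\omega_\kappa$ and target $1\le\tau\le\sum_i\omega_i$. Assume $\kappa\ge3$, and put $p=10\kappa$ and $D=4p+1$.

The first block has variables $z\in\{0,1\}^\kappa$, $y\in\{0,1\}^{4p+1}$ and $w$. With $F=D\,\omega\cdot z+\sum_jy_j$, its rows are

$$2F=(2D\tau+4p+1)\,w,\qquad F\ge0 .$$

The second of these is redundant. The second block has variables $y'\in\{0,1\}^{2p+1}$ and $w'$, and the single row

$$2\sum_jy'_j=(2p+1)\,w' .$$

The objective is $w+w'$, and $n=61\kappa+4$. By parity, the only integer solution is 0.

*The cuts.* Every LP optimum has $w=w'=1$. An optimal basis must consist of the slack $F$ and one fractional variable from each block. The row of $F$ is

$$F+\mu(1-w)=\mu,\qquad \mu=D\tau+2p+\tfrac12,$$

and it gives the cut $w\le0$. The row of the fractional variable $y'_j$ gives the cut $w'\le0$. Each of these forces its block to zero. Every tableau cut involves only one block.

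*The Subset Sum instance has a solution.* After the cut $w\le0$, a fractional rule branches only in the second block. It builds at most $2^{2p+3}$ nodes.

After a cut in the second block, set that block to zero, set $z$ to a solution, and set $w=1$. The argument of Example 2.1 shows that every tree has at least $\binom{4p+1}{2p}\ge16^p/(2p+1)$ leaves.

*The Subset Sum instance has no solution.* After a cut in the first block, the same argument gives at least $\binom{2p+1}p\ge4^p/(p+1)$ leaves in every tree.

After the cut $w'\le0$, each node LP is a face of the cube intersected with one hyperplane. Its vertices have at most one fractional coordinate. If that coordinate were some $y_j$, then $z$ would be integral and $w=1$. This would give

$$D\,|\omega\cdot z-\tau|=\Big|2p+\tfrac12-\sum_jy_j\Big|<D,$$

so $z$ would be a solution. A fractional rule therefore branches only on $z$ and $w$, and builds at most $2^{\kappa+2}$ nodes.

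The two upper bounds also hold for $T_{\min}$. In each case, cutting in the wrong block loses a factor of at least $2^{2p-\kappa-2}/(2p+1)>2^{n/4}$. A selector with ratio at most $2^{n/4}$ would therefore decide Subset Sum. ∎
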